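\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Pp}[1]{\mathrel{P_{#1}}}
\newcommand{\Rp}[1]{\mathrel{R_{#1}}}

\title{\bf\Large Stability with Responsive Couples:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider many-to-one matching in which hospitals and couples have
responsive preferences, capacities are at least two, hospitals may find doctors
unacceptable, and a hospital evaluates a couple as a set. Khare, Roy and Storcken
state that a stable matching is guaranteed by the couples' preferences exactly under
\emph{extreme-altruism}, and by the hospitals' preferences exactly under
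\emph{aversion to couple diversity}. We treat both statements with the same two short
lemmas. First, we show that extreme-altruism is sufficient but, as stated, not
necessary, and we find the exact condition. The two conditions agree when all members
of couples find all hospitals acceptable. Next, we prove the characterization for
hospitals as stated.
\end{abstract}

\section{Introduction}

\subsection{Background of the problem}
Gale and Shapley \cite{GS} proved that a market of hospitals and single doctors has a
stable matching. Roth \cite{Roth} showed that this can fail once some doctors apply as
couples. Klaus and Klijn \cite{KK} (see also \cite{KKN}) recovered existence, with one
position per hospital, for couples with responsive preferences. Their method is to
treat the members of each couple as singles.

Khare, Roy and Storcken \cite{KRS} let a hospital have several positions and compare a
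couple with a pair of its employees. Responsiveness then no longer ensures stability.
Their two theorems fix the preferences of the couples, or of the hospitals, and ask
when a stable matching exists whatever the remaining preferences are. Khare and Roy
\cite{KR} study similar questions for non-responsive couples, and Cs\'aji et al.\
\cite{CMMT} give algorithms for couples with a form of responsiveness under a
different notion of blocking.

\subsection{Motivation of the problem}
The proofs in \cite{KRS}, the only ones we know of, use five lemmas on deferred
acceptance and two markets without a stable matching, analysed in six and three cases.
Each necessity proof then embeds one of these markets in the given one. Yet both
theorems concern a single situation. One member of a couple holds a position that she
prefers to hospital $h$, her partner has been turned away by $h$, and the two can enter
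$h$ together. Working with this situation directly shortens the argument and shows
which hypotheses are needed.

\subsection{Contribution of the paper}
We call this situation an \emph{obstruction}. Half of its definition refers only to
doctors' preferences, and the other half only to the preference of $h$. Lemma
\ref{suff} says that deferred acceptance yields a stable matching unless there is an
obstruction. Lemma \ref{nec} says that an obstruction isolated from the rest of the
market leaves no stable matching. Each characterization follows by observing that, if
the fixed preferences supply one half of an obstruction, the free preferences can
supply the other half and isolate it.

We thus prove Theorem 1(i) and both parts of Theorem 2 of \cite{KRS} exactly as stated.
\emph{Theorem 1(ii) of \cite{KRS}, the necessity of extreme-altruism, is false as
stated} (Examples \ref{exA} and \ref{exB}). In its place we prove a necessary and
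sufficient condition for the same model, with no additional assumption (Theorem
\ref{couples}). This settles the original claim for every profile of couples'
preferences. In particular, the claim holds whenever all members of couples prefer
every hospital to unemployment (Corollary \ref{orig}).

The model, the two original conditions, and the observation that only a joint move to
one hospital can upset deferred acceptance come from \cite{KRS}. Lemma \ref{suff}
condenses their sufficiency arguments, and Lemma \ref{nec} generalizes their Example 2.
The main saving is that this generalization serves both theorems, so that their
six-case example and its embedding are not needed. No result of \cite{KRS} is used.

\subsection{Organization of the paper}
Section \ref{frame} sets up the model and proves the first lemma, and Section
\ref{none} proves the second. Sections \ref{secC} and \ref{secH} treat couples and
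hospitals, respectively. Section \ref{concl} concludes.

\section{The framework}\label{frame}
The model is that of \cite{KRS}. There are finite sets $H$ of hospitals and $D$ of
doctors, and hospital $h$ has capacity $\kappa_h\ge2$. The set $D$ is partitioned into
a set $S$ of singles and a family $C$ of couples. As in \cite{KRS}, $|H|\ge2$,
$|D|\ge4$ and $|C|\ge1$. Unemployment is denoted by $\lambda$, and the elements of
$H\cup\{\lambda\}$ are called \emph{positions}.

When we write a couple as $c=\{f,m\}$, \emph{either member may be the one called $f$}.
A pair of positions lists that of $f$ first.

\subsection{Matching}
A matching $\mu$ gives each doctor $d$ a position $\mu(d)$ so that, for each $h\in H$,
the set $\mu(h)=\{d:\mu(d)=h\}$ is \emph{feasible}, that is, has at most $\kappa_h$
elements. We put $\mu(c)=(\mu(f),\mu(m))$.

\subsection{Preferences}
Agent $i$ has a strict preference $P_i$, with weak version $R_i$. A doctor ranks the
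positions linearly, and finds $h$ \emph{acceptable} if $h\Pp{d}\lambda$. A couple ranks
the pairs of positions linearly and \emph{responsively}: when the position of one
member changes and that of the other does not, the couple gains if and only if the
member who moves gains.

A hospital $h$ has a set $D_h\subseteq D$ of acceptable doctors, which is part of its
preference; we put $D_\lambda=D$. Feasible sets not contained in $D_h$ are worse than
$\emptyset$. The feasible subsets of $D_h$ are ranked linearly and
\emph{responsively}: $\emptyset$ is the worst of them, and adding the same new doctor
to two of them, within capacity, does not change their order. We write $d\Pp{h}d'$ for
$\{d\}\Pp{h}\{d'\}$. Removing common doctors one at a time gives
\begin{equation}\label{R}
X\Pp{h}Y\iff (X\setminus Y)\Pp{h}(Y\setminus X)
\qquad\text{for feasible }X,Y\subseteq D_h .
\end{equation}
So, among these sets, $h$ gains by adding doctors or by replacing a doctor with a
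better one.

A \emph{profile} lists the preferences of all agents. A pair $(d,h)\in D\times H$ is
\emph{mutually acceptable} if $h\Pp{d}\lambda$ and $d\in D_h$.

\subsection{Stability}
At a matching $\mu$, hospital $h$ is \emph{willing to take} $X\subseteq D$ if, for some
$Y\subseteq\mu(h)\setminus X$, the set $(\mu(h)\setminus Y)\cup X$ is feasible and
preferred by $h$ to $\mu(h)$.\footnote{Thus, if $f$ already works at $h$, taking
$\{f,m\}$ means hiring $m$ and keeping $f$. This follows the formal definition and
Remark 1 of \cite{KRS}.} The position $\lambda$ is always willing to take doctors.

\begin{definition}
A matching $\mu$ is \emph{stable} if none of the following blocks occurs.
\begin{itemize}
\item[(i)] A hospital is willing to take $\emptyset$, that is, gains by dismissals
alone.
\item[(ii)] A single $s$ prefers to $\mu(s)$ a position willing to take $\{s\}$.
\item[(iii)] A couple $c=\{f,m\}$ prefers $(g_f,g_m)$ to $\mu(c)$, and either $g_f=g_m$
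and this position is willing to take $c$, or $g_f\ne g_m$ and $g_x$ is willing to take
$\{x\}$ for each $x\in c$ with $g_x\ne\mu(x)$.
\end{itemize}
\end{definition}

\begin{remark}\label{moves}
A stable matching $\mu$ has two properties.
\begin{itemize}
\item[(a)] It matches only mutually acceptable pairs.
\item[(b)] If $d\in D_h$ and $h\Pp{d}\mu(d)$, then $h$ has no vacancy and employs
nobody ranked below $d$, except possibly the partner of $d$.
\end{itemize}
Indeed, a hospital with an unacceptable employee gains by dismissing everybody. In the
other cases a doctor blocks by moving to $\lambda$ or to $h$ while her partner, if any,
stays in place. The couple gains by responsiveness, and $h$ gains by \eqref{R}.
\end{remark}

\subsection{Algorithm}
We use deferred acceptance \cite{GS}, ignoring the couples. An unplaced doctor applies
to her best position that has not yet rejected her. Each hospital $h$ holds its best
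acceptable applicants, up to $\kappa_h$ of them, and rejects the others; $\lambda$
rejects nobody. No application is repeated, so the process ends. Its outcome $\mu$
matches only mutually acceptable pairs, and
\begin{equation}\label{DA}
\begin{gathered}
\text{if $d\in D_h$ and $h\Pp{d}\mu(d)$, then}\\
\text{$|\mu(h)|=\kappa_h$ and $t\Pp{h}d$ for all $t\in\mu(h)$.}
\end{gathered}
\end{equation}
This is because $h$ rejected such a $d$, and from then on was filled with better
doctors.

\begin{definition}
An \emph{obstruction} $(c,h,a,T)$ consists of a couple $c=\{f,m\}$, a hospital $h$, a
position $a$, and a set $T\subseteq D\setminus c$ of $\kappa_h$ doctors, such that
\begin{itemize}
\item[(D)] $a\Pp{f}h$, \ $a\Rp{f}\lambda$, \ $(h,h)\Pp{c}(a,\lambda)$, and
$h\Pp{t}\lambda$ for all $t\in T$;
\item[(H)] $T\cup c\subseteq D_h$, \ $t\Pp{h}m$ for all $t\in T$, and
$c\Pp{h}\{d_1,d_2\}$ for some distinct $d_1,d_2\in T$.
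\end{itemize}
\end{definition}

Condition (H) implies
\begin{equation}\label{top}
f\Pp{h}d_1\quad\text{and}\quad f\Pp{h}d_2 ,
\end{equation}
since $d_1\Pp{h}f$, say, would give
$\{d_1,d_2\}\Pp{h}\{f,d_2\}\Pp{h}\{f,m\}$.

\begin{lemma}\label{suff}
If a profile has no obstruction, then the outcome of deferred acceptance is stable.
\end{lemma}

\begin{proof}
Suppose that the outcome $\mu$ is blocked. All employees are acceptable, so no hospital
gains by dismissals alone, and the block involves a single or a couple. By
responsiveness, some blocking doctor $m$ moves to a position $h$ with
$h\Pp{m}\mu(m)$. Since $\mu(m)\Rp{m}\lambda$, this position is a hospital.

Let $T=\mu(h)$. In the block, $h$ hires a set $N\ni m$ of new doctors and dismisses a
set $Y\subseteq T$. As $h$ gains, $N\subseteq D_h$, and $N\Pp{h}Y$ by \eqref{R}. By
\eqref{DA}, $T$ consists of $\kappa_h$ doctors ranked above $m$, so $|Y|\ge|N|$. If
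$N=\{m\}$, any $t\in Y$ gives $Y\Rp{h}\{t\}\Pp{h}N$, a contradiction. Hence $N$ is a
couple $c=\{f,m\}$, disjoint from $T$ and blocking with $(h,h)$. Any two doctors
$d_1,d_2\in Y$ satisfy $c\Pp{h}Y\Rp{h}\{d_1,d_2\}$. This proves (H).

Put $a=\mu(f)$, so that $a\ne h$. Since $f\Pp{h}d_1$ by \eqref{top}, property
\eqref{DA} forces $a\Pp{f}h$. Every doctor weakly prefers her position to $\lambda$.
Therefore $a\Rp{f}\lambda$, all doctors in $T$ find $h$ acceptable, and
$(h,h)\Pp{c}(a,\mu(m))\Rp{c}(a,\lambda)$. This proves (D).
\end{proof}

\section{Profiles without a stable matching}\label{none}
We call an obstruction $(c,h,a,T)$ \emph{isolated} if $f\in D_a$ and every mutually
acceptable pair other than $(f,a)$ has the form $(d,h)$ with $d\in T\cup c$.

\begin{lemma}\label{nec}
A profile with an isolated obstruction has no stable matching.
\end{lemma}

\begin{proof}
Suppose that $\mu$ is stable. By Remark \ref{moves}(a), $\mu(f)\in\{a,h,\lambda\}$. Of
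these positions $f$ likes $a$ best, and $a$ is either $\lambda$ or a hospital that
accepts $f$ and employs nobody else. So $\mu(f)=a$ by Remark \ref{moves}, and
$\mu(h)\subseteq T\cup\{m\}$.

If some $t\in T$ were not at $h$, then $t$ would be unemployed, while $h$ would have a
vacancy or employ $m$. This contradicts Remark \ref{moves}(b), because $m$ is ranked
below $t$ and is not the partner of $t$. Hence $\mu(h)=T$ and $\mu(c)=(a,\lambda)$. Now
$c$ prefers $(h,h)$ by (D), and $h$ gains from replacing $\{d_1,d_2\}$ with $c$ by (H)
and \eqref{R}. So $\mu$ is blocked.
\end{proof}

\section{Conditions on couples' preferences}\label{secC}
Fix the preferences $P^0_C$ of the couples, and hence those of their members. An
\emph{extension} of $P^0_C$ is a profile obtained by choosing preferences for the
singles and the hospitals. We first recall the condition of \cite{KRS}.

\begin{definition}
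$P^0_C$ satisfies \emph{extreme-altruism} if $(h',h'')\Pp{c}(h,h)$ for every couple
$c=\{f,m\}$, every hospital $h$ with $\kappa_h\le|D|-2$, and all positions $h',h''$
with $h'\Pp{f}h$, $h'\Rp{f}h''$ and $h''\Rp{m}\lambda$.
\end{definition}

The exact condition is weaker. Let
\[
A_h=S\cup\{d\in D\setminus S: h\Pp{d}\lambda\}
\]
be the set of doctors who find $h$ acceptable in some extension.

\begin{definition}
$P^0_C$ satisfies \emph{restricted altruism} if $(a,\lambda)\Pp{c}(h,h)$ for every
couple $c=\{f,m\}$, every hospital $h$ with $\kappa_h\le|A_h\setminus c|$, and every
position $a$ with $a\Pp{f}h$ and $a\Rp{f}\lambda$.
\end{definition}

Thus the couple is constrained only at hospitals that other doctors could fill, and
only for positions that $f$ would not give up for unemployment.

\begin{theorem}\label{couples}
\begin{itemize}
\item[(i)] Under restricted altruism, deferred acceptance gives a stable matching at
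every extension of $P^0_C$.
\item[(ii)] If restricted altruism fails, some extension of $P^0_C$ has no stable
matching.
\end{itemize}
\end{theorem}

\begin{proof}
[Part (i)] In an obstruction, (D) gives $T\subseteq A_h\setminus c$, so $c$, $h$ and
$a$ violate restricted altruism. Hence no extension has an obstruction, and Lemma
\ref{suff} applies.

\medskip\noindent\emph{Part (ii).} Let $c=\{f,m\}$, $h$ and $a$ violate restricted
altruism. Choose $T\subseteq A_h\setminus c$ with $|T|=\kappa_h$, and let all singles
rank $h$ first. Then (D) holds.

Let $D_h=T\cup c$, with $f$ ranked first and $m$ last. Let $h$ prefer, of two feasible
subsets of $D_h$, the one that contains the best doctor of their symmetric difference.
This order is responsive and puts $c$ above every pair from $T$, so (H) holds. Finally,
let $D_a=\{f\}$ if $a\in H$, and let all remaining hospitals accept nobody. The
obstruction is isolated, and Lemma \ref{nec} applies.
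\end{proof}

We now return to Theorem 1 of \cite{KRS}.

\begin{cor}\label{orig}
\begin{itemize}
\item[(i)] Under extreme-altruism, every extension of $P^0_C$ has a stable matching.
\item[(ii)] If extreme-altruism is violated by some $c=\{f,m\}$, $h$, $h'$, $h''$ with
$\kappa_h\le|A_h\setminus c|$ and $h'\Rp{f}\lambda$, then some extension has no stable
matching. In particular, extreme-altruism is necessary when all members of couples find
all hospitals acceptable.
\end{itemize}
\end{cor}

\begin{proof}
[Part (i)] Since $|A_h\setminus c|\le|D|-2$, taking $h'=a$ and $h''=\lambda$ shows that
extreme-altruism implies restricted altruism.

\medskip\noindent\emph{Part (ii).} We have
$(h,h)\Pp{c}(h',h'')\Rp{c}(h',\lambda)$, so restricted altruism fails with $a=h'$. If
all members of couples find all hospitals acceptable, then $A_h=D$ and
$h'\Rp{f}\lambda$, so every violation meets both requirements.
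\end{proof}

Theorem 1(ii) of \cite{KRS} omits the two requirements in Corollary \ref{orig}(ii). Its
proof prescribes the preferences of doctors who may belong to other couples, and it
reduces to an example in which $f$ finds $h'$ acceptable. The following examples show
that neither requirement can be dropped. In both, $H=\{h_1,h_2\}$, both capacities
equal $2$, and $c=\{f,m\}$ ranks a pair $(x,y)$ by $u_f(x)+u_m(y)$. The nine sums are
distinct, so this is a responsive linear order.

\begin{center}
\begin{tabular}{c|rrr|rrr}
\hline
 & \multicolumn{3}{c|}{Example \ref{exA}} & \multicolumn{3}{c}{Example \ref{exB}}\\
 & $h_1$ & $h_2$ & $\lambda$ & $h_1$ & $h_2$ & $\lambda$\\
\hline
$u_f$ & $5$ & $4$ & $0$ & $-11$ & $-10$ & $0$\\
$u_m$ & $6$ & $8$ & $0$ & $4$ & $2$ & $0$\\
\hline
\end{tabular}
\end{center}

\begin{example}\label{exA}
Let $D$ consist of $c$ and a second couple whose members both rank $\lambda$ first.
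Extreme-altruism fails at both hospitals: $h_1\Pp{f}h_2$ but
$(h_2,h_2)\Pp{c}(h_1,\lambda)$, and $h_2\Pp{m}h_1$ but
$(h_1,h_1)\Pp{c}(\lambda,h_2)$. Nevertheless every extension has a stable matching.
Leave the second couple unemployed, and give each of $f$ and $m$ the best position that
accepts that doctor. This is feasible, every employee is acceptable, and neither couple
can do better.
\end{example}

\begin{example}\label{exB}
Let $D$ consist of $c$ and at least two singles, so that
$\kappa_h\le|A_h\setminus c|$ for both hospitals. Extreme-altruism fails with $h=h_1$
and $h'=h''=h_2$, because $(h_1,h_1)$ has value $-7$ and $(h_2,h_2)$ has value $-8$.
Restricted altruism compares these two pairs only with pairs in which $f$ is
unemployed, and those have nonnegative value. So it holds, and every extension has a
stable matching by Theorem \ref{couples}(i).
\end{example}

\section{Conditions on hospitals' preferences}\label{secH}
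Now fix the preferences $P^0_H$ of the hospitals. An \emph{extension} of $P^0_H$ is a
profile obtained by choosing preferences for the doctors and the couples. The following
definition and theorem are those of \cite{KRS}.

\begin{definition}
$P^0_H$ has \emph{aversion to couple diversity} if $\{d_1,d_2\}\Pp{h}c$ for every
hospital $h$, every couple $c=\{f,m\}\subseteq D_h$ such that $h$ ranks more than
$\kappa_h$ doctors above $m$, and all doctors $d_1,d_2$ with
$f\Pp{h}d_1\Pp{h}d_2\Pp{h}m$.
\end{definition}

\begin{theorem}\label{hosp}
\begin{itemize}
\item[(i)] Under aversion to couple diversity, deferred acceptance gives a stable
matching at every extension of $P^0_H$.
\item[(ii)] If aversion to couple diversity fails, some extension of $P^0_H$ has no
stable matching.
\end{itemize}
\end{theorem}

\begin{proof}
[Part (i)] In an obstruction, (H) and \eqref{top} place $d_1$ and $d_2$ between $f$ and
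$m$, and place the $\kappa_h+1$ doctors of $T\cup\{f\}$ above $m$. Since
$c\Pp{h}\{d_1,d_2\}$, this violates aversion to couple diversity. Hence no extension
has an obstruction, and Lemma \ref{suff} applies.

\medskip\noindent\emph{Part (ii).} Let $h$, $c=\{f,m\}$, $d_1$ and $d_2$ violate the
condition. At least $\kappa_h$ doctors other than $f$ are ranked above $m$. Let $T$
consist of $\kappa_h$ of them, including $d_1$ and $d_2$. Then (H) holds.

Let the doctors in $T\cup\{m\}$ find only $h$ acceptable, and let all other doctors,
including $f$, find no hospital acceptable. Let each couple rank pairs
lexicographically by its members' preferences, with $m$ taking precedence in $c$. These
orders are responsive, and $(h,h)\Pp{c}(\lambda,\lambda)$, so (D) holds with
$a=\lambda$. The obstruction is isolated, and Lemma \ref{nec} applies.
\end{proof}

\section{Concluding remarks}\label{concl}
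Restricted altruism says precisely that no extension of the couples' preferences
satisfies (D), and aversion to couple diversity says precisely that the hospitals'
preferences never satisfy (H). This is why one pair of lemmas proves both
characterizations.

The necessity proofs use the freedom, granted by the model, to declare doctors or
hospitals unacceptable. We make no necessity claim for the narrower domain in which
hospitals must accept every doctor. Corollary 2(ii) of \cite{KRS} makes such a claim
when total capacity equals $|D|$, but Example \ref{exA} shows that it too needs a
further hypothesis.

\end{document}
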